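# Kaplan–Meier weights for stationary ergodic data without independent censorship: entropy and a cube-root law

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper studies Kaplan–Meier weighted estimators when the responses are stationary ergodic and the censoring variables are i.i.d., but *the two sequences may depend on each other in any stationary way*. The Kaplan–Meier estimator is consistent under every such dependence if and only if the responses have zero entropy. At entropy $h$, the worst bias is $\sqrt{2hv}+O(h)$, where $v$ is the variance added by censoring. For an Itô process sampled at step $\varepsilon$, whose entropy is typically infinite, we find the exact first-order term of the worst bias. It is of order $\varepsilon^{1/3}$, with a universal constant defined by an optimal coupling of Brownian motion and a planar Poisson process. An application gives the worst coverage of predictive intervals for an autoregressive peak load.

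## 1 Introduction

Censored time series arise whenever a recording device may stop or saturate. The usual correction weights each uncensored response by the inverse of the Kaplan–Meier estimator of the censoring survival function. For dependent observations, Ying and Wei (1994) and Cai (1998) studied the Kaplan–Meier estimator under mixing conditions, and Anevski (2016) also covered long-range dependence. Chaouch and Khardani (2013) used these weights to estimate conditional quantiles given a functional covariate. Their model has three ingredients: the data are stationary ergodic, the censoring variables are i.i.d., and the two sequences are independent. They remark that the last condition, their (A7), may appear restrictive.

For i.i.d. data, the cost of dropping independence is well understood. Tsiatis (1975) proved that the response distribution is no longer identified, and Peterson (1976) gave the sharp bounds, later refined by Bedford and Meilijson (1997). Narrower bounds come from assumptions on the dependence itself, such as a bounded hazard ratio (Slud and Rubinstein, 1983) or a given copula (Zheng and Klein, 1995).

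The ergodic model raises a different question. *If the first two ingredients are kept and the third is dropped, how wrong can the estimator be?* A sequence that is constrained to be i.i.d. cannot follow a persistent process closely, so serial dependence of the responses should limit how informative the censoring can be.

The extreme case is classical in ergodic theory. Furstenberg (1967) showed that every stationary coupling of an i.i.d. sequence with a zero-entropy sequence is independent. Zero entropy also characterizes the selection rules that preserve normality (Kamae, 1973) and the dynamical models of zero Gaussian mean width (McGoff and Nobel, 2020). Optimization over stationary couplings was studied by Gray, Neuhoff and Shields (1975) and by O'Connor, McGoff and Nobel (2021). For Gaussian processes, Liu (2025) evaluated the best coupling with a prescribed index distribution up to universal factors.

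In this paper we obtain sharp answers for censored data. Our main result, Theorem 3.3, concerns sampled Itô processes, for which entropy bounds are in general vacuous. It gives the worst bias, with its constant, for all bounded linear functionals of the Kaplan–Meier curve on a compact interval. The exponent $1/3$ is the one known for the discrepancy of planar sets with Hölder-$1/2$ boundaries (see Dudley, 1982). Here, however, the law of the boundary is prescribed and an exact limit is obtained. We also treat zero and finite entropy, where the arguments are closer to standard information theory. We know of no earlier bound on the bias from informative right censoring that uses only the separate laws of the two sequences and improves with serial dependence.

Section 2 describes the model and the estimator. Section 3 states the results, and Section 4 applies them to an autoregression. The proofs are in Section 5, and the lemmas on which they rest are proved in the Appendix.

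## 2 Notations and definitions

### 2.1 Random censorship without independence

Let $(X_i,T_i)_{i\in\mathbb Z}$ take values in $E\times(0,\infty)$, where $E$ carries a semi-metric $d$. Let $(C_i)_{i\in\mathbb Z}$ be censoring variables. One observes
$$X_i,\qquad Y_i=T_i\wedge C_i,\qquad \delta_i=1_{\{T_i\le C_i\}},\qquad 1\le i\le n .$$
The distribution functions of $T_0$ and $C_0$ are $F$ and $G$, and $S=1-F$, $\bar G=1-G$. For a point $x\in E$, a kernel $K$ and a fixed bandwidth $h_K$, put
$$w_i=\frac{K(d(x,X_i)/h_K)}{\mathbb E K(d(x,X_0)/h_K)},\qquad Z_i=(w_i,T_i).$$

A *joining* is a stationary ergodic law for $(Z_i,C_i)_{i\in\mathbb Z}$ under which each of the sequences $Z$ and $C$ has its prescribed law. Requiring ergodicity loses nothing. When both marginal sequences are ergodic, almost every ergodic component of a stationary coupling is a joining.

We write $H$ for Shannon entropy and $I$ for mutual information, in nats. For a bivariate law $\pi$, $I(\pi)$ is the mutual information of its two coordinates. The Kolmogorov–Sinai entropy $\mathsf h(Z)$ is the supremum of the entropy rates of $(\chi(Z_i))_i$ over finite-valued measurable maps $\chi$.

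### 2.2 The estimator and its limit

Let $\bar G_n$ be the Kaplan–Meier estimator of $\bar G$, with responses ranked before censoring times in case of ties. Consider
$$\widehat F_n(t\mid x)=\frac{\sum_{i=1}^n w_i\,\delta_i\,1_{\{Y_i\le t\}}/\bar G_n(Y_i-)}{\sum_{i=1}^n w_i},\qquad \widehat q_{n,\alpha}=\inf\{t:\widehat F_n(t\mid x)\ge\alpha\}.$$
Chaouch and Khardani also smooth the indicator. Smoothing with a compactly supported kernel and a vanishing bandwidth does not change the limits below. For $w\equiv1$ we recover the Kaplan–Meier estimator of $F$.

Without censoring, the limit is $F_w(t)=\mathbb E[w_01_{\{T_0\le t\}}]$. Under a joining, let $R(t)=\mathbb P(Y_0>t)$ and $N_j(t)=\mathbb P(Y_0\le t,\delta_0=j)$. These functions are continuous when $F$ and $G$ are. Suppose that $R(t)>0$. The ergodic Glivenko–Cantelli theorem and the continuity of the product integral (Gill and Johansen, 1990) give, almost surely,
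$$\bar G_n(t)\to\bar G^*(t)=\exp\Big(-\int_0^t\frac{dN_0}{R}\Big),\qquad \widehat F_n(t\mid x)\to F_w^*(t)=\mathbb E\Big[\frac{w_0\delta_01_{\{T_0\le t\}}}{\bar G^*(T_0)}\Big].\tag{1}$$
Thus $F_w^*-F_w$ is the asymptotic bias due to censoring. For $w\equiv 1$ we write $F^*$. Since $R=1-N_0-N_1$,
$$1-F^*(t)=\exp\Big(-\int_0^t\frac{dN_1}{R}\Big)=\frac{R(t)}{\bar G^*(t)}.\tag{2}$$

## 3 Assumptions and main results

Fix $\tau$ with $S(\tau)>0$. The letter $c$ denotes constants whose value may change from line to line.

### 3.1 Bias at finite entropy

- **(A1)** The sequence $Z$ is stationary ergodic, $F$ is continuous, and $w_0$ is nonnegative and bounded.
- **(A2)** The $C_i$ are i.i.d., $G(0)=0$, and $G$ is continuous and strictly increasing on $[0,\infty)$.

**Proposition 3.1.** *Assume (A1)–(A2). Then $F^*=F$ on $\{R>0\}$ for every joining if and only if $\mathsf h(T)=0$. If $\mathsf h(Z)=0$, then also $F_w^*=F_w$ on $\{R>0\}$ for every joining.*

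The sufficiency part is Furstenberg's theorem. To quantify it, fix $G$ and the law of $Z_0$. Let $\mathcal P_h$ be the set of laws of $(Z_0,C_0)$ produced by all ergodic sequences $Z$ with this marginal and $\mathsf h(Z)\le h$, under all joinings. Put
$$v(t)=\int_0^t\operatorname{Var}\big(w_01_{\{T_0\le t\}}\mid T_0>s\big)\,\frac{S(s)}{\bar G(s)^2}\,dG(s).$$

**Theorem 3.2.** *Assume (A1)–(A2). Among the laws $\pi$ with the prescribed marginals,*
$$\{\pi:I(\pi)<h\}\subset\mathcal P_h\subset\{\pi:I(\pi)\le h\}.\tag{3}$$
*As $h\to0$, for either sign and uniformly in $t\le\tau$,*
$$\sup_{\mathcal P_h}\ \pm\big(F_w^*(t)-F_w(t)\big)=\sqrt{2h\,v(t)}+O(h).$$

For $w\equiv1$, integration by parts gives $v(t)=S(t)^2\int_0^t dF/(S^2\bar G)-F(t)S(t)$. This is the limiting Greenwood variance minus the binomial variance.

### 3.2 The cube-root law

We now consider responses that have a new random component at each step but vary slowly.

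- **(A3)** $Z_i=(w(i\varepsilon),T(i\varepsilon))$ for a fixed continuous-time process, and $U(s)=G(T(s))$ satisfies
$$dU(s)=\beta(s)\,ds+\sigma(s)\,dW(s).$$
Here $W$ is a Brownian motion for a filtration $(\mathcal F_s)_{s\in\mathbb R}$ for which $U,\beta,\sigma$ are progressively measurable. Moreover:
  - (i) $w,U,\beta,\sigma$ and the increments of $W$ are jointly stationary;
  - (ii) $\beta(0)$ and $\sigma(0)$ have finite fourth moments, and $\sigma$ is continuous in mean square;
  - (iii) $U(0)$ has a density that is bounded on compact subsets of $[0,1)$.
- **(A4)** $\mathbb E\sup_{0\le r\le s}|w(r)-w(0)|\le c\sqrt s$ for all $s>0$.

*Comments on the hypotheses.* None of these conditions concerns the relation between $C$ and $Z$. Condition (A3) requires neither mixing nor the Markov property, and (A1) is understood to hold for each $\varepsilon$. Condition (A4) holds if $K$ is Lipschitz on $[0,\infty)$ and $\mathbb E\sup_{r\le s}d(X(r),X(0))\le c\sqrt s$.

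Let $B$ be a standard Brownian motion on $[0,\lambda]$, and let $\Pi$ be a Poisson process of unit intensity on $(0,\lambda]\times\mathbb R$. For a continuous function $y$, the signed number of points between the horizontal axis and the graph of $y$ is
$$\Gamma_\lambda(y,\Pi)=\sum_{(s,z)\in\Pi}\big(1_{\{z<y(s)\}}-1_{\{z<0\}}\big).$$
Define the universal constant
$$\kappa=\sup_{\lambda>0}\ \sup_{\text{couplings of }B\text{ and }\Pi}\ \frac1\lambda\,\mathbb E\,\Gamma_\lambda(B,\Pi).$$

**Theorem 3.3.** *We have $0<\kappa<\infty$. Assume (A1)–(A3) with $w\equiv1$. As $\varepsilon\to0$, uniformly over signed measures $\nu$ on $[0,\tau]$ of total variation at most one,*
$$\varepsilon^{-1/3}\sup_{\text{joinings}}\int(F^*-F)\,d\nu\ \longrightarrow\ \mathcal B(\nu):=\kappa\,\mathbb E\left[\frac{|\sigma(0)|^{2/3}}{S(T_0)\bar G(T_0)}\,\Big|\int 1_{\{t\ge T_0\}}S(t)\,\nu(dt)\Big|\right].$$

The exponent has a simple explanation. During $L$ steps, $U$ sweeps a band of width about $\sqrt{L\varepsilon}$, which contains about $L\sqrt{L\varepsilon}$ of the values $G(C_i)$. This number is of order one when $L\approx\varepsilon^{-1/3}$. The theorem says that a joining can gain a bounded number of censorings in each such block, and no more.

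**Theorem 3.4.** *Under (A1)–(A4), as $\varepsilon\to0$,*
$$\sup_{\text{joinings}}\ \sup_{t\le\tau}|F_w^*(t)-F_w(t)|=O(\varepsilon^{1/3}).$$

By Theorem 3.3, this order cannot be improved in general. We do not determine the sharp constant for nonconstant weights, nor the numerical value of $\kappa$.

### 3.3 Application to predictive intervals

Take $w\equiv1$ and $0<\alpha<F(\tau)$. Let $q_\alpha$ and $q^*_\alpha$ be any solutions of $F(q)=\alpha$ and $F^*(q)=\alpha$. For small $\varepsilon$, every limit point of $\widehat q_{n,\alpha}$ solves the second equation almost surely. By ergodicity, $F(q^*_{\alpha_2})-F(q^*_{\alpha_1})$ is the long-run coverage of the interval $[q^*_{\alpha_1},q^*_{\alpha_2}]$. Put
$$A(t)=\kappa\,\mathbb E\left[\frac{|\sigma(0)|^{2/3}\,1_{\{T_0\le t\}}}{S(T_0)\bar G(T_0)}\right].$$

**Corollary 3.5.** *Under the assumptions of Theorem 3.3, for either sign,*
$$\sup_{\text{joinings}}\pm\big(F(q_\alpha^*)-\alpha\big)=(1-\alpha)A(q_\alpha)\,\varepsilon^{1/3}+o(\varepsilon^{1/3}).$$
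*For $0<\alpha_1<\alpha_2<F(\tau)$, the infimum over joinings of the coverage of $[q^*_{\alpha_1},q^*_{\alpha_2}]$ is*
$$\alpha_2-\alpha_1-\Big\{(\alpha_2-\alpha_1)A(q_{\alpha_1})+(1-\alpha_2)\big(A(q_{\alpha_2})-A(q_{\alpha_1})\big)\Big\}\varepsilon^{1/3}+o(\varepsilon^{1/3}).$$

## 4 Interval prediction of an autoregressive peak load

Let $\varphi$ and $\Phi$ be the standard normal density and distribution function, and let $\bar\Phi=1-\Phi$. Suppose that the daily peak is $T_i=F^{-1}(\Phi(\zeta_i))$. Here $F$ is continuous and strictly increasing on $[0,\infty)$, and $\zeta$ is a standard Gaussian autoregression of order one with coefficient $\rho\in(0,1)$. Let the censoring variables be i.i.d. with $\bar G=S^\theta$, $\theta>0$. For instance, $\theta=3/7$ gives 30% censoring under independence.

The sequence $\zeta$ is the process $d\zeta=-\zeta\,ds+\sqrt2\,dW$ sampled at step $\varepsilon=-\log\rho$. We have $U=1-\bar\Phi(\zeta)^\theta$ and $\mathbb P(U(0)>u)=(1-u)^{1/\theta}$. The first two derivatives of $\bar\Phi^\theta$ are bounded, so Itô's formula gives (A3) with $\sigma=\sqrt2\,\theta\,\bar\Phi(\zeta)^{\theta-1}\varphi(\zeta)$. By Corollary 3.5, as $\rho\to1$, the largest error in the level of the limiting $\alpha$-quantile is equivalent to
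$$\kappa\,\big(2\theta^2(1-\rho)\big)^{1/3}\,(1-\alpha)\int_{-\infty}^{\Phi^{-1}(\alpha)}\frac{\varphi(z)^{5/3}}{\bar\Phi(z)^{(5+\theta)/3}}\,dz .$$

A sensitivity analysis that links $C_i$ only to the innovation of day $i$ misses this order, whatever copula it uses (Remark 5.7). Note also that (A2) is essential. If $C_i$ is a partial maximum of the same day's load curve, as in the application of Chaouch and Khardani, it may inherit the serial dependence of the load. Our bounds then need not apply.

## 5 Proofs of main results

The estimator is equivariant under increasing transformations. We therefore replace $T_i,C_i$ by $U_i=G(T_i)$, $V_i=G(C_i)$, and keep the other notation. Thus the $V_i$ are i.i.d. uniform, $\bar G(t)=1-t$ and $\tau<1$. Put $R^\circ=S\bar G$.

We use the following standard inequality. If $(J_k,\mathbf V_k)_k$ is stationary, $J_k$ is discrete and the $\mathbf V_k$ are independent, then
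$$m\,I(J_0;\mathbf V_0)\le\sum_{k=1}^m I(J_1,\dots,J_m;\mathbf V_k)\le I(J_1,\dots,J_m;\mathbf V_1,\dots,\mathbf V_m)\le H(J_1,\dots,J_m).\tag{4}$$

**Lemma 5.1.** *Let $\pi_0$ be the product law of $Z_0$ and $V_0$. There are functions $\psi_t(Z_0,V_0)$, $t\le\tau$, bounded by a constant $b$, with the following properties. Under $\pi_0$, the conditional means of $\psi_t$ given $Z_0$ and given $V_0$ vanish, and its variance is $v(t)$. As $h\to0$, uniformly over $t\le\tau$ and over laws $\pi$ with the same marginals and $I(\pi)\le h$,*
$$F_w^*(t)-F_w(t)=\mathbb E_\pi\psi_t+O(h).$$

**Proof of Theorem 3.2.** Apply (4) with $J_k=\chi(Z_k)$, let $m\to\infty$, and take the supremum over $\chi$. This gives the second inclusion in (3).

For the first, we use the strong functional representation lemma (Li and El Gamal, 2018, Theorem 1). For Polish-valued $(\mathbf V,\mathbf Z)$ with mutual information $I<\infty$, it provides a Polish-valued $\Theta$ independent of $\mathbf V$ such that $\mathbf Z=\Psi(\mathbf V,\Theta)$ and, in bits, $H(\mathbf Z\mid\Theta)\le I+\log_2(I+1)+4$. Apply it to blocks of length $m$ with law $\pi^{\otimes m}$. We may take $\Theta$ uniform on the circle.

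Let $(\Theta_k)$ be the orbit of $\Theta$ under an irrational rotation, let $(\mathbf V_k)$ be independent uniform blocks, independent of $\Theta$, and set $\mathbf Z_k=\Psi(\mathbf V_k,\Theta_k)$. The product of an i.i.d. sequence and an ergodic rotation is ergodic. Concatenating the blocks and shifting the origin uniformly over $m$ positions therefore gives a joining in which $(Z_0,V_0)$ has law $\pi$.

Let $\mathbf Z_k'$ be a finite quantization of $\mathbf Z_k$, and let $Q$ be a finite partition of the circle. The rotation has zero entropy, so the entropy rate of $(\mathbf Z'_k)$ is at most $H(\mathbf Z_0'\mid Q(\Theta_0))$. Refining $Q$ gives
$$\mathsf h(Z)\le m^{-1}H(\mathbf Z_0\mid\Theta_0)\le I(\pi)+O(m^{-1}\log m).$$
Taking $m$ large proves (3).

It remains to optimize $\mathbb E_\pi\psi_t$. The variational formula for relative entropy and Bernstein's bound on the Laplace transform give, for $I(\pi)\le h$,
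$$\pm\mathbb E_\pi\psi_t\le\inf_{0<\theta<1/b}\Big\{\frac h\theta+\frac{\theta v(t)}{2(1-b\theta)}\Big\}=\sqrt{2hv(t)}+bh .$$
If $v(t)=0$, the law $\pi_0$ gives the matching lower bound. Otherwise put $\theta_0=\sqrt{2h/v(t)}$, $\theta=\theta_0/(1+2b\theta_0)$ and $d\pi=(1\pm\theta\psi_t)\,d\pi_0$. This law has the prescribed marginals. Since $(1+y)\log(1+y)-y\le y^2(1+|y|)/2$ for $|y|\le1/2$, it satisfies $I(\pi)<h$. Finally, $\pm\mathbb E_\pi\psi_t=\theta v(t)\ge\sqrt{2hv(t)}-4bh$. Lemma 5.1 completes the proof. ∎

**Proof of Proposition 3.1.** Sufficiency follows from (3) with $h=0$.

Suppose that $\mathsf h(T)>0$. Partitions into intervals suffice to compute the entropy, and entropy rates are subadditive. Hence $\xi_i=1_{\{U_i>t\}}$ has positive entropy rate for some $t\in(0,1)$. Then $S(t)>0$, and the martingale differences $D_i=\xi_i-\mathbb E[\xi_i\mid\xi_j,\,j<i]$ are not zero.

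Given $U$, draw the $V_i$ independently with densities $v\mapsto1+D_i(v-\frac12)$. The martingale property gives $\mathbb E\prod_i(1+D_i(v_i-\frac12))=1$ for every finite product, so the $V_i$ are i.i.d. uniform. The pair $(U,V)$ is a factor of the product of $U$ and an i.i.d. sequence, so it is a joining.

With $g(s)=\mathbb E[D_01_{\{U_0>s\}}]$, we have
$$R(s)=(1-s)\big(S(s)+\tfrac s2g(s)\big),\qquad dN_1=-(1-s)\big(dS+\tfrac s2\,dg\big).$$
In particular $R(t)>0$. If $F^*=F$ on $[0,t]$, then (2) gives $S\,dg=g\,dS$ on $(0,t]$. The continuous function $g/S$ is then constant on $[0,t]$. This contradicts $g(0)=0$ and $g(t)=\mathbb ED_0^2>0$. ∎

We turn to the cube-root law. Put $\gamma=\varepsilon^{1/3}\le1$ and $\sigma_i=\sigma(i\varepsilon)$. The Burkholder–Davis–Gundy inequality and the boundedness of $U$ give $\|\max_{1\le i\le n}|U_i-U_0|\|_4\le c\sqrt{n\varepsilon}$. In particular, for all $n$,
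$$\mathbb E\max_{1\le i\le n}|U_i-U_0|\le c\sqrt{n\varepsilon}.\tag{5}$$
For $t\le\tau$ and $\eta>0$, we also have $\mathbb P(|U_0-t|\le\eta)+\mathbb P(|U_n-U_0|>\eta)\le c\eta+c(n\varepsilon)^2\eta^{-4}$. Taking $\eta=(n\varepsilon)^{2/5}$ yields, for all $n$,
$$\mathbb P\big(1_{\{U_n>t\}}\ne1_{\{U_0>t\}}\big)\le c\,(n\varepsilon)^{2/5}.\tag{6}$$

For a bounded measurable function $a$ on $[0,1]$, define
$$f_a(u,v)=a(v)1_{\{v<u\}}-\int_0^ua,\qquad \Delta(a)=\mathbb Ef_a(U_0,V_0).$$
For $\ell\ge2$, put $L=\lceil\ell/\gamma\rceil$ and $\lambda=L\gamma\in[\ell,\ell+1]$, and let
$$\Sigma(a,u,V)=\sum_{i=1}^La(V_i)\big(1_{\{V_i<U_i\}}-1_{\{V_i<u\}}\big).$$
Let $\bar U_i$ be $U_i$ rounded down to a multiple of $\gamma/\ell$.

The next two lemmas hold for any stationary sequence $(U_i,V_i)$ in $[0,1]^2$ whose second coordinates are i.i.d. uniform. Their constants depend only on those in (5) and (6).

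**Lemma 5.2.** *If (6) holds at $t$, then $|\mathbb P(U_0>t,V_0>t)-(1-t)\mathbb P(U_0>t)|\le c\,\varepsilon^{7/20}$.*

**Lemma 5.3.** *Assume (5). Then $|\Delta(a)|\le c\gamma$ whenever $|a|\le1$. Moreover, let $(\bar\sigma_i)$ be an integrable sequence, jointly stationary with $(U,V)$, with values in a lattice $\omega\mathbb Z$ and with $\mathbb E|\bar\sigma_L-\bar\sigma_0|\le2\omega$. On an extension of the probability space there are i.i.d. uniform variables $V_1',\dots,V_L'$, independent of $(\bar U_0,\bar\sigma_0)$, such that for $|a|\le1$,*
$$\Big|\Delta(a)-\frac1L\,\mathbb E\,\Sigma(a,\bar U_0,V')\Big|\le c\,\gamma\,\ell^{-1/5}.$$

Lemma 5.3 reduces the problem to a single block whose starting point is independent of the censoring. The next two lemmas analyze that block. For the moment we allow $\kappa=\infty$, with $\infty\cdot0=0$.

**Lemma 5.4.** *We have $\kappa>0$. Let $\lambda>0$, $\varsigma\in\mathbb R$, $\eta\ge0$ and $e\in\{-1,1\}$.*

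*(i) Every coupling of $B$ and $\Pi$ satisfies $e\,\mathbb E\,\Gamma_\lambda(\varsigma B+e\eta,\Pi)\le\lambda(\kappa|\varsigma|^{2/3}+\eta)$.*

*(ii) For $0<\kappa'<\kappa$ there is $\ell_0$, depending only on $\kappa'$, and there are couplings, measurable in $\varsigma$, such that*
$$e\,\mathbb E\,\Gamma_\lambda(\varsigma B-e\eta,\Pi)\ge\kappa'(\lambda|\varsigma|^{2/3}-\ell_0)-\lambda\eta .$$

From now on $B(s)=\gamma^{-1}(W(\gamma^2s)-W(0))$ for $0\le s\le\lambda=L\gamma$. This Brownian motion is independent of $\mathcal F_0$ and is $\mathcal F_{L\varepsilon}$-measurable. Put $\omega=\gamma+\mathbb E|\sigma_L-\sigma_0|$, which tends to zero for fixed $\ell$. Let $\mathcal A$ be the class of functions $a:[0,1]\to[-1,1]$ of total variation at most one. We set $\operatorname{sign}0=1$.

**Lemma 5.5.** *Assume (A3) and fix $\ell$. There are couplings $P_u$, measurable in $u\in[0,1]$, of $\Pi$ with $L$ i.i.d. uniform variables, with the following property. Let $u$ and $\varsigma$ be functions of $(U_0,\sigma_0)$ with $|u-U_0|\le\gamma/\ell$ and $|\varsigma-\sigma_0|\le\omega$. Suppose that, given $u$, $(\Pi,V_1,\dots,V_L)$ has law $P_u$. Then, with $e=\operatorname{sign}a(u)$, as $\varepsilon\to0$,*
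$$\mathbb E\big[a(u)\Gamma_\lambda(\varsigma B-2e/\ell,\Pi)\big]-o(1)\le\mathbb E\,\Sigma(a,u,V)\le\mathbb E\big[a(u)\Gamma_\lambda(\varsigma B+2e/\ell,\Pi)\big]+o(1).$$
*The remainders are uniform over $a\in\mathcal A$ and over all such joint laws.*

**Proposition 5.6.** *We have $\kappa<\infty$. Under the assumptions of Theorem 3.3, uniformly over $a\in\mathcal A$,*
$$\gamma^{-1}\sup_{\text{joinings}}\Delta(a)\longrightarrow\kappa\,\mathbb E\big[|a(U_0)|\,|\sigma_0|^{2/3}\big].$$

**Proof.** *Lower bound.* Fix $0<\kappa'<\kappa$ and $\ell$. Take the coupling of Lemma 5.4(ii) with $\varsigma=\sigma_0$, $e=\operatorname{sign}a(U_0)$ and $\eta=2/\ell$. Using fresh randomness, draw $\Pi$ from its conditional law given $B$ under that coupling. Then draw $V_1,\dots,V_L$ from their conditional law given $\Pi$ under $P_{U_0}$. Repeat this construction in every block $\{kL+1,\dots,kL+L\}$.

Condition on $\mathcal F_0$ and on the randomness used in the blocks $k<0$. This determines $(V_i)_{i\le0}$ and leaves $B$ a Brownian motion. So $\Pi$ is conditionally Poisson, and $V_1,\dots,V_L$ are conditionally i.i.d. uniform. It follows that the whole sequence $V$ is i.i.d. It also follows that $\mathbb Ef_a(U_0,V_i)=0$ for $1\le i\le L$. Since $\mathbb E\int_{U_0}^{U_i}a=0$ by stationarity,
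$$\frac1L\sum_{i=1}^L\mathbb Ef_a(U_i,V_i)=\frac1L\,\mathbb E\,\Sigma(a,U_0,V).$$

Shifting the origin uniformly over $L$ positions gives a stationary coupling with this value of $\Delta(a)$. Some ergodic component is a joining with at least the same value. Lemmas 5.5 and 5.4(ii) now give
$$\gamma^{-1}\sup_{\text{joinings}}\Delta(a)\ge\kappa'\,\mathbb E\big[|a(U_0)||\sigma_0|^{2/3}\big]-\frac{\kappa'\ell_0+2}{\ell}-o(1).$$
Let $\varepsilon\to0$ and then $\ell\to\infty$. The left side is at most $c$ by Lemma 5.3. Taking $a\equiv1$ in the example of Section 4 therefore bounds $\kappa'$ by a fixed constant, so $\kappa<\infty$. Letting $\kappa'\uparrow\kappa$ proves the lower bound.

*Upper bound.* Take any joining. Adjoin the sequence $(\sigma_i)$ and the increments of $W$ by drawing them from their conditional law given $(U_i)$, independently of $V$. The extended law is stationary. Let $\bar\sigma_i$ be $\sigma_i$ rounded down to $\omega\mathbb Z$, so that $\mathbb E|\bar\sigma_L-\bar\sigma_0|\le2\omega$.

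Take $V'$ from Lemma 5.3, and draw $\Pi$ from its conditional law given $V'$ under $P_{\bar U_0}$. Given $(\bar U_0,\bar\sigma_0)$, the process $B$ is Brownian and $\Pi$ is Poisson, so Lemma 5.4(i) applies conditionally. Together with Lemmas 5.3 and 5.5, it gives
$$\gamma^{-1}\Delta(a)\le\kappa\,\mathbb E\big[|a(\bar U_0)||\bar\sigma_0|^{2/3}\big]+2/\ell+c\,\ell^{-1/5}+o(1).$$
For $a\in\mathcal A$ we have $\mathbb E|a(\bar U_0)-a(U_0)|^2\le\sup_y\mathbb P(|U_0-y|\le\gamma)\to0$. Since also $\omega\to0$, the bars may be removed at a uniform cost $o(1)$. Let $\varepsilon\to0$ and then $\ell\to\infty$. ∎

**Proof of Theorem 3.3.** All remainders below are uniform over joinings and over $t\le\tau$. Since $7/20>1/3$, Lemma 5.2 gives $R=R^\circ+o(\gamma)$. In particular $R(\tau)$ is bounded away from zero for small $\varepsilon$. Let $a_t=1_{[0,t]}/R^\circ$. Then
$$\Delta(a_t)=\int_0^t\frac{dN_0}{R^\circ}-\int_0^t\frac{ds}{1-s}=\log\frac{\bar G(t)}{\bar G^*(t)}+o(\gamma).\tag{7}$$
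This quantity is $O(\gamma)$ by Lemma 5.3. Hence (2) yields
$$F^*(t)-F(t)=-S(t)\,\Delta(a_t)+o(\gamma).\tag{8}$$
Integrating, we get $\int(F^*-F)\,d\nu=\Delta(a)+o(\gamma)$, where
$$a(s)=-\frac{1_{\{s\le\tau\}}}{R^\circ(s)}\int1_{\{t\ge s\}}S(t)\,\nu(dt).$$
These functions lie in a fixed multiple of $\mathcal A$. Proposition 5.6 and Lemma 5.4 complete the proof. ∎

**Proof of Theorem 3.4.** Let $\bar w$ bound $w$. Take $\Theta$ uniform on $[0,\bar w]$ and independent of everything else, and put $\widetilde U_i=U_i1_{\{w_i>\Theta\}}$. By (A4), the probability that $1_{\{w_i>\Theta\}}$ is not constant on $0\le i\le n$ is at most $1\wedge c\sqrt{n\varepsilon}$. So $\widetilde U$ satisfies (5) and (6).

Apply Lemma 5.2, and Lemma 5.3 with $a=1_{[0,t]}$, to $\widetilde U$. They show that $\mathbb E[w_01_{\{Y_0>t\}}]$ and $\mathbb E[w_0(1-\delta_0)1_{\{Y_0\le t\}}]$ are within $c\gamma$ of their values under independence. Subtracting both from $\mathbb Ew_0=1$ gives
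$$N^w(t):=\mathbb E[w_0\delta_01_{\{Y_0\le t\}}]=\int_0^t\bar G\,dF_w+O(\gamma).$$
By (1) and (7), $F_w^*(t)=\int_0^tdN^w/\bar G+O(\gamma)$. An integration by parts finishes the proof. ∎

**Proof of Corollary 3.5.** By (8), for small $\varepsilon$ we have $q^*_\alpha<\tau$ and
$$F(q^*_\alpha)-\alpha=(F-F^*)(q_\alpha^*)=O(\gamma).$$
Let $\nu_t$ be the unit mass at $t$. Then $\mathcal B(\nu_t-\nu_{t'})\to0$ as $F(t)-F(t')\to0$. Since Theorem 3.3 is uniform in $\nu$, we obtain, uniformly over joinings,
$$F(q^*_\alpha)-\alpha=(F-F^*)(q_\alpha)+o(\gamma).$$
Now apply Theorem 3.3 to $\pm\nu_{q_\alpha}$ and to $\frac12(\nu_{q_{\alpha_2}}-\nu_{q_{\alpha_1}})$. ∎

**Remark 5.7.** Suppose that $V_1$ is independent of $U_0$. Then $\Delta(a)=\mathbb E[a(V_1)(1_{\{V_1<U_1\}}-1_{\{V_1<U_0\}})]$. For $|a|\le1$ this is at most $2\eta+c\varepsilon^2\eta^{-4}$ in absolute value, for every $\eta>0$, and so is $O(\varepsilon^{2/5})$. By (8), the bias is $o(\varepsilon^{1/3})$. The worst censoring must therefore depend on the previous response, although it is itself i.i.d.

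## Appendix

### Intermediate results for finite entropy

**Proof of Lemma 5.1.** We drop the index $0$. Put $\phi=w1_{\{U\le t\}}$ and $m(s)=\mathbb E[\phi\mid U>s]$, and define
$$M(s)=(1-\delta)1_{\{Y\le s\}}-\int_0^{s\wedge Y}\frac{dy}{\bar G(y)},\qquad\psi_t=\int_0^t\frac{m(s)-\phi}{\bar G(s)}\,dM(s).$$
These functions are uniformly bounded on $[0,\tau]$. Under $\pi_0$ and given $Z$, $M$ is a counting process martingale. This gives $\mathbb E_{\pi_0}[\psi_t\mid Z]=0$ and $\mathbb E_{\pi_0}\psi_t^2=v(t)$. Also $\mathbb E_{\pi_0}[\psi_t\mid V]=0$, because $\mathbb E[(m(s)-\phi)1_{\{U>s\}}]=0$ for each $s$.

By Pinsker's inequality, $\pi$ is within $O(\sqrt h)$ of $\pi_0$ in total variation. Hence $R=R^\circ+O(\sqrt h)$, and $\mu(s)=\mathbb E_\pi M(s)$ has total variation $O(\sqrt h)$ on $[0,\tau]$. Therefore
$$r(s):=\log\frac{\bar G(s)}{\bar G^*(s)}=\int_0^s\frac{d\mu}R=\int_0^s\frac{d\mu}{R^\circ}+O(h)=O(\sqrt h).$$
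It follows that
$$F_w^*(t)=\mathbb E_\pi\frac{\phi\,\delta\, e^{r(U)}}{\bar G(U)}=\mathbb E_\pi\frac{\phi\,\delta}{\bar G(U)}+\mathbb E[\phi\,r(U)]+O(h).$$
By Fubini's theorem, $\mathbb E[\phi\,r(U)]=\int_0^t(m/\bar G)\,d\mu+O(h)$. On $\{U\le t\}$, direct integration gives the identity $\delta/\bar G(U)=1-\int_0^tdM/\bar G$ of Robins and Rotnitzky (1992). Substituting both proves the lemma. ∎

### Intermediate results for the cube-root law

**Proof of Lemma 5.2.** Put $\xi_i=1_{\{U_i>t\}}$, $\zeta_i=1_{\{V_i>t\}}-(1-t)$ and $d_n=\mathbb E[\xi_0\,n^{-1}\sum_{i=0}^{n-1}\zeta_i]$. We must bound $d_1$, and we know that $d_n\to0$. By stationarity,
$$d_n-d_{2n}=\frac1{2n}\,\mathbb E\Big[(\xi_n-\xi_0)\sum_{i=n}^{2n-1}\zeta_i\Big].$$
The sum has $L^8$ norm at most $c\sqrt n$. Hölder's inequality and (6) give $|d_n-d_{2n}|\le c(n\varepsilon)^{7/20}n^{-1/2}$. Summing over $n=2^j$ completes the proof. ∎

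The next lemma uses the sequential coupling of Marton (1986), with its cost measured only on a given interval.

**Lemma A.1.** *Let $\mathbf V_k=(V_{kn+1},\dots,V_{kn+n})$ be blocks of an i.i.d. uniform sequence. Let $(J_k,\mathbf V_k)_k$ be stationary, where $J_k$ is an integrable integer vector of dimension at most three. Put $\Lambda=\log(2+\mathbb E|J_1-J_0|)$. On an extension of the probability space there are i.i.d. uniform variables $V_1',\dots,V_n'$, independent of $J_0$, such that for every interval $\mathcal I$ determined by $J_0$,*
$$\sum_{i=1}^n\mathbb E\Big[1_{\{V_i\ne V_i'\}}\big(1_{\mathcal I}(V_i)+1_{\mathcal I}(V_i')\big)\Big]\le c\sqrt{\Lambda\,n\,\mathbb E|\mathcal I|}+c\Lambda .\tag{9}$$

**Proof.** An integer variable with mean absolute value $y$ has entropy at most $c\log(2+y)$, by comparison with a two-sided geometric law. Moreover $H(J_1,\dots,J_m)\le H(J_1)+(m-1)H(J_1-J_0)$. So (4) gives $I(J_0;\mathbf V_0)\le c\Lambda$.

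Let $p_i$ be the conditional density of $V_i$ given $J_0,V_1,\dots,V_{i-1}$. Using fresh randomness, set $V_i'=V_i$ with probability $1\wedge p_i(V_i)^{-1}$. Otherwise draw $V_i'$ from the density proportional to $(1-p_i)_+$. Given $J_0$ and $(V_j,V_j')_{1\le j<i}$, the variable $V_i$ still has density $p_i$, so $V_i'$ is uniform. This proves the independence claims.

The left side of (9) equals $\sum_i\mathbb E\int_{\mathcal I\cap[0,1]}|p_i-1|$. We have
$$|p-1|\le2|\sqrt p-1|+(\sqrt p-1)^2,\qquad\sum_i\mathbb E\int_0^1(\sqrt{p_i}-1)^2\le\sum_i\mathbb E\int_0^1 p_i\log p_i=I(J_0;\mathbf V_0).$$
The Cauchy–Schwarz inequality now gives (9). ∎

**Proof of Lemma 5.3.** We first control the long scales by chaining with information bounds, in the spirit of Asadi, Abbe and Verdú (2018). Let $m_n=n^{-1}\sum_{i=1}^n\mathbb Ef_a(\bar U_0,V_i)$. Since $\bar U_0$ takes finitely many values, the law of large numbers gives $m_n\to0$. By stationarity,
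$$m_n-m_{2n}=\frac1{2n}\sum_{i=1}^n\mathbb E\big[f_a(\bar U_0,V_i)-f_a(\bar U_{-n},V_i)\big].$$

For $n\ge L$, apply Lemma A.1 to $J_k=(\ell/\gamma)(\bar U_{(k-1)n},\bar U_{kn})$, with $\mathcal I$ the closed interval between $\bar U_{-n}$ and $\bar U_0$. By (5) and $n\gamma\ge\ell$, both $\mathbb E|J_1-J_0|$ and $n\mathbb E|\mathcal I|$ are at most $c(n\gamma)^{3/2}$. Replacing $V_i$ by $V_i'$ makes each expectation vanish, and changes the sum by at most the left side of (9). Thus
$$|m_n-m_{2n}|\le\frac cn(n\gamma)^{3/4}\sqrt{\log(n\gamma)}\le c\gamma(n\gamma)^{-1/5}.$$
Summing over $n=2^jL$ gives $|m_L|\le c\gamma\ell^{-1/5}$.

Next, stationarity gives
$$\Delta(a)=m_L+\frac1L\,\mathbb E\,\Sigma(a,\bar U_0,V)-\mathbb E\int_{\bar U_0}^{U_0}a,$$
and the last term is at most $\gamma/\ell$ in absolute value. Put $M_k=\lceil\gamma^{-1}\max_{1\le i\le L}|U_{kL+i}-\bar U_{kL}|\rceil$. Apply Lemma A.1 with $n=L$ and
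$$J_k=\big(\ell\bar U_{kL}/\gamma,\ \bar\sigma_{kL}/\omega,\ M_k\big),\qquad\mathcal I=[\bar U_0-\gamma M_0,\ \bar U_0+\gamma M_0].$$
By (5), $\mathbb EM_0\le c\sqrt\ell$, and both $\mathbb E|J_1-J_0|$ and $L\mathbb E|\mathcal I|$ are at most $c\ell^{3/2}$. The $i$th term of $\Sigma$ is bounded by one and vanishes when $V_i\notin\mathcal I$. So replacing $V$ by $V'$ changes $\mathbb E\Sigma$ by at most $c\ell^{4/5}$. Dividing by $L\ge\ell/\gamma$ proves the second assertion.

For the first, take $\ell=2$ and $\bar\sigma\equiv0$. Since $V'$ is independent of $\mathcal I$, we have $\mathbb E|\Sigma(a,\bar U_0,V')|\le L\mathbb E|\mathcal I|\le c$. ∎

We need one moment bound. Let $\mathcal N(z)\ge0$ be a random nondecreasing function with $\|\mathcal N(z)\|_8\le cz$ for $z\ge1$. Let $M\ge0$ satisfy $\|M\|_4\le c$. Whatever their joint law, Hölder's and Markov's inequalities give
$$\|\mathcal N(M)\|_2\le\|\mathcal N(1)\|_2+\sum_{j\ge1}\|\mathcal N(2^j)\|_8\,\mathbb P(M>2^{j-1})^{3/8}\le c.\tag{10}$$
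In particular, $\Gamma_\lambda(\varsigma B+\eta,\Pi)$ is integrable under every coupling.

**Proof of Lemma 5.4.** Let $\lambda=1$ and $Q=(0,1]\times(0,\log2)$, so that $\Pi$ meets $Q$ with probability $1/2$. Given $B$, draw $\Pi$ conditioned to meet $Q$ if $B(1)>0$, and conditioned to miss $Q$ otherwise. This is a coupling. The conditional intensity of $\Pi$ is $1+\operatorname{sign}B(1)$ on $Q$ and $1$ elsewhere. Hence
$$\kappa\ge\mathbb E\,\Gamma_1(B,\Pi)=\int_Q\mathbb E\big[\operatorname{sign}B(1)\,1_{\{B(s)>z\}}\big]\,ds\,dz>0 .$$

For (i) and (ii), we use three maps that preserve the Poisson law.

- *Translation.* For real $\eta$, $\Gamma_\lambda(y+\eta,\Pi)=\Gamma_\lambda(y,\Pi-(0,\eta))+\Gamma_\lambda(\eta,\Pi)$. The last term has mean $\lambda\eta$.
- *Reflection.* Let $\check\Pi$ be the image of $\Pi$ under $z\mapsto-z$. Almost surely, $\Gamma_\lambda(-y,\check\Pi)\le-\Gamma_\lambda(y,\Pi)\le\Gamma_\lambda(-y+\eta',\check\Pi)$ for all $y$ and all $\eta'>0$.
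- *Scaling.* For $\varsigma\neq0$, the map $(s,z)\mapsto(|\varsigma|^{2/3}s,|\varsigma|^{-2/3}z)$ turns the graph of $\varsigma B$ into that of a standard Brownian motion on $[0,\lambda|\varsigma|^{2/3}]$.

The case $\varsigma=0$ is immediate. Otherwise these maps, with $\eta'\downarrow0$, reduce both claims to $\eta=0$, $e=1$ and $\varsigma=1$. Then (i) is the definition of $\kappa$.

For (ii), choose $\ell_0$ and a coupling on $[0,\ell_0]$ with $\mathbb E\Gamma_{\ell_0}(B,\Pi)\ge\kappa'\ell_0$. Place $\lfloor\lambda/\ell_0\rfloor$ independent copies of it side by side, and use the independent coupling on the remaining interval. Translate each piece vertically, both path and points, so that the path is continuous. Each translation is independent of the piece it moves, so the result couples a Brownian motion with a Poisson process. The translations have mean zero and add nothing to the expected count. That count is therefore at least $\kappa'(\lambda-\ell_0)$. The construction is measurable in the length of the interval, and hence in $\varsigma$. ∎

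**Proof of Lemma 5.5.** Put $r=\gamma^{-1/4}$, and call $[u-r\gamma,u+r\gamma]$ the window. If the window is not contained in $[0,1]$, let $P_u$ be the independent coupling.

Otherwise let $Q_i=((i-1)\gamma,i\gamma]\times[-r,r]$, which has area $p=2r\gamma$. If $\Pi$ meets $Q_i$, set $V_i=u+\gamma z$, where $z$ is the height of its leftmost point in $Q_i$. This accounts for a density $(1-\exp(-p))/p\le1$ on the window. If $\Pi$ misses $Q_i$, draw $V_i$ from the normalized remainder of the uniform law. The $V_i$ are then i.i.d. uniform. The probability that some $Q_i$ contains two points or more, or is empty while $V_i$ falls in the window, is at most $Lp^2=4\lambda\sqrt\gamma$.

By Doob's inequality and (A3),
$$\mathbb E\max_{1\le i\le L}\big|\gamma^{-1}(U_i-U_0)-\sigma_0B(i\gamma)\big|^2\le c\gamma^2\lambda^2+c\lambda\sup_{0\le s\le\gamma^2\lambda}\mathbb E|\sigma(s)-\sigma(0)|^2\longrightarrow0 .$$
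Recall that $B$ is continuous, $|u-U_0|\le\gamma/\ell$, $|\varsigma-\sigma_0|\le\omega\to0$ and $0<U_0<1$. So, with probability tending to one uniformly, the following all hold:

- the window lies in $[0,1]$, and $|\varsigma|\,\|B\|_\infty+1\le r$;
- the $V_i$ in the window correspond one to one, as above, to the points of $\Pi$ in $\bigcup_iQ_i$;
- $|\gamma^{-1}(U_i-u)-\varsigma B(s)|\le2/\ell$ for all $1\le i\le L$ and $s\in((i-1)\gamma,i\gamma]$.

On this event, a comparison point by point gives
$$\Gamma_\lambda(\varsigma B-2/\ell,\Pi)\le\Sigma(1,u,V)\le\Gamma_\lambda(\varsigma B+2/\ell,\Pi).\tag{11}$$

Let $\mathcal N(z)$ count the $V_i$ within $\gamma z$ of $u$, and let $M=\gamma^{-1}\max_{1\le i\le L}|U_i-u|$. Given $u$, $\mathcal N(z)$ is binomial with mean at most $2\lambda z$, and $M$ is bounded in $L^4$. By (10), $|\Sigma(a,u,V)|\le\mathcal N(M)$ is bounded in $L^2$, by a constant that depends on $\ell$ but not on $\varepsilon$. The same holds for the two outer terms of (11), because $|\varsigma|\,\|B\|_\infty$ is bounded in $L^4$. So the complement of the event contributes $o(1)$ to all expectations.

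On the event, $|\Sigma(a,u,V)-a(u)\Sigma(1,u,V)|$ is at most $\mathcal N(M)$ times the oscillation of $a$ on the window. Since $a$ has variation at most one, Fubini's theorem bounds the second moment of this oscillation by $\sup_y\mathbb P(|U_0-y|\le2r\gamma)$, which tends to zero. Multiplying (11) by $a(u)$, with the inequalities reversed when $e=-1$, and taking expectations proves the lemma. ∎
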